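# Near-Optimal Online Multiclass Prediction with Submodular Costs and Hereditary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time method for predicting $n$ labels from $k$ classes that is nearly optimal on every instance of a broad family of combinatorial benchmarks. A labeling is described by its set of departures from a known default. The method receives a value oracle for a nonnegative submodular cost on such sets, vanishing on the empty set. Up to a factor $O(\log^3(nk))$ and an additive constant, it attains every achievable regret bound that is the sum of this cost and a nondecreasing set function. It is never told the second function, which may encode NP-hard constraints.

For a budget on the cost, we obtain a bound that is tight up to logarithms on a family of oracle instances. We also classify finite languages of hard Boolean constraints, allowing equality, constants and latent nodes. Under the planted clique and subexponential noisy parity assumptions, the ratio of efficient to minimax regret is constant, polylogarithmic, about $\sqrt n$, or linear.

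## 1 Introduction

Suppose the users of a network each adopt one of $k$ products, and we predict their choices one at a time. Neighbors tend to agree, some choices require others, and some combinations are impossible. We would like to predict as well as the best labeling consistent with this knowledge, even when finding that labeling is NP-hard. How much accuracy must an efficient method give up?

Let there be $m$ nodes. The first $n\ge2$ are *observed*, in order, and the rest are *latent* and serve only to express constraints. The regret of a randomized predictor against $f\in[k]^m$ is

$$\mathrm{Reg}(f)=\max_{\mathbf y\in[k]^n}\Big\{\mathbb E\sum_{t=1}^n\mathbf 1\{\widehat y_t\ne y_t\}-\sum_{t=1}^n\mathbf 1\{f_t\ne y_t\}\Big\}.$$

Call $B:[k]^m\to[0,\infty]$ *achievable* if some predictor, however slow, has $\mathrm{Reg}(f)\le B(f)$ for all $f$. Such comparator-dependent bounds are studied in [11]. For a set $F$ of labelings, the *minimax regret* $V(F)$ is the least possible value of $\max_{f\in F}\mathrm{Reg}(f)$.

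For binary labels, written as $0$ and $1$, Cover's theorem [9, 6] gives

$$V(F)=\mathbb E\max_{f\in F}\sum_{t=1}^n\varepsilon_tf_t,\tag{1}$$

where the $\varepsilon_t$ are independent uniform signs. This value is attained efficiently when linear functions can be optimized over $F$ [7].

For intractable $F$, Rakhlin and Sridharan [17, 18] pass to a tractable superset $F'$ and pay the average (1) for $F'$. In [19], our starting point, they introduce a data-dependent surrogate loss that allows $F'$ to be an ellipsoid. This gives a fast method for labelings with a small graph Laplacian form, accelerated further in [23]. The guarantee of [19] is spectral, and for $k>2$ it multiplies the comparator's mistakes by $2(1-1/k)$.

Supersets face a basic obstacle. Let $F$ be the set of cliques of the random graph $G(n,1/2)$, so that $V(F)=O(\log n)$ with high probability. Suppose an efficient relaxation had average at most $n^{1/2-\delta}$ with high probability. Estimating that average would detect a planted clique of size $n^{1/2-\delta/2}$, which is believed to be hard. A nearly optimal method must therefore succeed without being able to certify that its regret is small.

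Our method charges each comparator for the complexity of the labelings lying between it and a default labeling $g$. Write

$$\Omega=\{(v,a)\in[m]\times[k]:a\ne g_v\},\qquad I_f=\{(v,f_v):f_v\ne g_v\}.$$

Throughout, $c:2^\Omega\to[0,\infty)$ satisfies $c(\emptyset)=0$ and is submodular:

$$c(I\cup J)+c(I\cap J)\le c(I)+c(J).$$

It is given by an oracle returning rationals of bounded bit length. Polynomial time means polynomial in $m$, $k$ and this length. Examples include the cut functions of graphs, directed graphs and hypergraphs.

Section 2 adapts the surrogate loss of [19], and Section 3 develops the method. Section 4 treats budgets and constraint satisfaction, together with lower bounds. The main result is the following.

**Theorem 1** (see Theorem 8). *There is a polynomial-time predictor, given only $g$ and $c$, with the following property. For every nondecreasing $h:2^\Omega\to[0,\infty]$ such that $B(f)=c(I_f)+h(I_f)$ is achievable,*

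$$\mathrm{Reg}(f)\le O(\log^3(nk))\cdot B(f)+O(1)\qquad\text{for all }f.$$

In particular, $h$ may be constant on a *hereditary* family (one closed under taking subsets) and infinite elsewhere. This covers arbitrary sparsity, knapsack, matroid and conflict constraints on the departures. The offline problem then contains maximum independent set, but no integrality gap enters the bound.

## 2 Surrogate Loss

As in [19], scores $\psi\in\mathbb R^k$ are turned into a distribution by setting $q_a=[\psi_a-\tau]_+$, with $\tau$ chosen so that $\sum_aq_a=1$. Let $\mathsf S$ be the support of $q$. For an outcome $y$, define

$$\nabla=e_y-\mathbf 1_{\mathsf S}/|\mathsf S|,\qquad\text{so that}\qquad\|\nabla\|_1\le2.\tag{2}$$

Up to sign, this is the gradient used in [19] when $y\in\mathsf S$. Using it for every outcome removes the factor in front of the comparator.

**Lemma 2.** *For all $\psi\in\mathbb R^k$ and $y,j\in[k]$,*

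$$\mathbb E_{\widehat y\sim q}\mathbf 1\{\widehat y\ne y\}-\mathbf 1\{j\ne y\}\le\nabla^{\mathsf T}(e_j-\psi).$$

*Proof of Lemma 2.* The left side equals $\mathbf 1\{j=y\}-q_y$. The average of $\psi$ on $\mathsf S$ is $\tau+1/|\mathsf S|$, so the right side equals

$$\mathbf 1\{j=y\}-(\psi_y-\tau)+\mathbf 1\{j\notin\mathsf S\}/|\mathsf S|.$$

The claim follows from $\psi_y-\tau\le q_y$. □

Since the scores are unrestricted, they need not come from a stable potential of the kind required by Cover's theorem. They may come from any efficient upper bound on the correlation of labelings with random signs. The next lemma is an online counterpart of the reductions from learning to refutation in [22, 16]. Below, $\sigma$ is a matrix in $\{\pm1\}^{n\times k}$ with rows $\sigma_t$, and it is uniform when inside an expectation.

**Lemma 3.** *Let $U:\{\pm1\}^{n\times k}\to\mathbb R$ be polynomially bounded and computable in polynomial time. Suppose that*

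$$2\sum_{t=1}^n\sigma_{t,f_t}\le U(\sigma)+B(f)\qquad\text{for all }\sigma,f.\tag{3}$$

*Then a polynomial-time predictor has $\mathrm{Reg}(f)\le B(f)+\mathbb EU(\sigma)+1$ for all $f$.*

*Proof of Lemma 3.* The predictor stores vectors $z_1,\dots,z_{t-1}\in\{\pm1\}^k$. On round $t$, it estimates

$$\psi_t^*=\tfrac12\,\mathbb E_\sigma\big[\sigma_t\,U(z_1,\dots,z_{t-1},\sigma_t,\dots,\sigma_n)\big]\tag{4}$$

by sampling, obtaining $\psi_t$ with $\mathbb E\|\psi_t-\psi_t^*\|_\infty\le1/(2n)$. It predicts with scores $\psi_t$, forms $\nabla_t$ by (2), and draws $z_t$ from

$$\mathbb P(z_t=z)=2^{-k}\big(1+\tfrac12\nabla_t^{\mathsf T}z\big).\tag{5}$$

To sample from (5), select coordinate $a$ with probability $|\nabla_{t,a}|/2$, and no coordinate with the remaining probability. Give the selected coordinate the sign of $\nabla_{t,a}$ and draw the others uniformly.

Let $U_t=\mathbb E_\sigma U(z_1,\dots,z_t,\sigma_{t+1},\dots,\sigma_n)$. Given everything before the draw of $z_t$, the mean of $2z_t$ is $\nabla_t$, and the mean of $U_t-U_{t-1}$ is $\nabla_t^{\mathsf T}\psi_t^*$. Hence, for fixed $\mathbf y$ and $f$,

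$$\mathbb E\sum_t\nabla_t^{\mathsf T}(e_{f_t}-\psi_t^*)=\mathbb E\Big[2\sum_tz_{t,f_t}-U_n\Big]+U_0\le B(f)+U_0.$$

Replacing $\psi_t^*$ by $\psi_t$ costs at most $1$ in total. Lemma 2 completes the proof. □

## 3 Submodular Costs and Hereditary Constraints

For a vector $w\in\mathbb R^\Omega$, write $w(J)=\sum_{e\in J}w(e)$. Given $\xi\in\mathbb R^{n\times k}$, define $w_\xi(t,a)=(\xi_{t,a}-\xi_{t,g_t})/2$ at observed nodes, and $w_\xi=0$ at latent nodes. The *local complexity* of $I\subseteq\Omega$ is

$$\rho(I)=\mathbb E\max_{J\subseteq I}\{w_\sigma(J)-c(J)\}.$$

Put $H=c+\rho$, and fix the parameters

$$D=nk,\qquad L=\lceil18\ln D\rceil,\qquad\lambda=8L^2,\qquad r=\lceil\log_2(\lambda D)\rceil.$$

The function $\rho$ is nondecreasing and takes values in $[0,D]$.

We use a standard *comparison principle*. Replacing independent centered variables in $[-1,1]$ by independent uniform signs cannot decrease the expectation of a convex function. Indeed, round each variable to a sign with the same conditional mean and apply Jensen's inequality.

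Every $J\subseteq I_f$ equals $I_{f^J}$ for a unique labeling $f^J$. For such $J$, let $\varepsilon(J)$ be the sum of $\varepsilon_t$ over the observed nodes $t$ appearing in $J$. Distinct elements of $I_f$ belong to distinct nodes, so the comparison principle gives

$$\rho(I_f)\le\mathbb E\max_{J\subseteq I_f}\{\varepsilon(J)-c(J)\}.\tag{6}$$

The first lemma shows that every predictor must pay for local complexity.

**Lemma 4.** *If $B$ is achievable, then $\mathbb E\max_{J\subseteq I_f}\{\varepsilon(J)-B(f^J)\}\le0$ for every $f$.*

*Proof of Lemma 4.* Let $y_t=f_t$ if $\varepsilon_t=1$, and $y_t=g_t$ otherwise. Then $g$ makes exactly $\varepsilon(J)$ more mistakes than $f^J$. On this sequence, a predictor achieving $B$ therefore saves at least $\max_J\{\varepsilon(J)-B(f^J)\}$ mistakes relative to $g$. Averaged over $\varepsilon$, no predictor saves any. □

The next lemma is the core of the paper. It states that local complexity controls the noise on all sets simultaneously.

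**Lemma 5.** *With probability at least $1-1/D$, every $I\subseteq\Omega$ satisfies $w_\sigma(I)\le\lambda H(I)+1$.*

The proof compares the best sets for two slightly different noise matrices, a device familiar from the study of chaos in disordered systems [8]. If the two sets share little of their gain, their union does better than either. If they share much of it, each has subsets that fit fresh noise, and so has large local complexity.

*Proof of Lemma 5.* Define

$$G_\xi(I,J)=w_\xi(I\cap J)+c(I\cup J)-c(J),\qquad N(I)=\mathbb E\max_{J\subseteq\Omega}G_\sigma(I,J).$$

Submodularity gives

$$G_\xi(I,J)\le c(I)+w_\xi(I\cap J)-c(I\cap J).\tag{7}$$

We need three properties of $N$.

(a) $N(\emptyset)=0$ and $c\le N\le H$. The lower bound comes from $J=\emptyset$, and the upper bound from (7).

(b) $N(I\cup I')\le N(I)+N(I')$. This follows from the identity

$$G_\sigma(I\cup I',J)=G_\sigma(I,J)+G_\sigma(I',I\cup J)-w_\sigma(I\cap I'),$$

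whose last term has mean zero and does not depend on $J$.

(c) Let $I$ be fixed, let $\xi$ have independent centered entries in $[-1,1]$, and let $I'$ be a random set that may depend on $\xi$. Then

$$\mathbb Ew_\xi(I\cap I')\le N(I)+\mathbb Ec(I').$$

Indeed, $c\ge0$ gives $w_\xi(I\cap I')-c(I')\le\max_JG_\xi(I,J)$. The right side is convex in $\xi$, so the comparison principle applies.

For $\mu\ge4L^2$, let

$$\phi(\mu)=\mathbb E\max_I\{w_\sigma(I)-\mu N(I)\}\in[0,D].$$

Let $I=I(\sigma)$ be a maximizer, with ties broken by a fixed rule. Put $W=\mathbb Ew_\sigma(I)$ and $P=\mu\,\mathbb EN(I)$, so that $\phi(\mu)=W-P$.

Obtain $\sigma'$ by resampling each entry of $\sigma$ independently with probability $p=1/L$. The pair $(\sigma,\sigma')$ is exchangeable, and $\mathbb E[\sigma\mid\sigma']=(1-p)\sigma'$. Let $I'=I(\sigma')$ and $A=\mathbb Ew_\sigma(I\cap I')$.

Compare the maximizer $I$ with $I\cup I'$. By (b),

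$$w_\sigma(I')-w_\sigma(I\cap I')\le\mu N(I').$$

Taking expectations yields

$$(1-p)W-A\le P.\tag{8}$$

Exchangeability also gives $A=\mathbb Ew_{\sigma'}(I\cap I')$. Given $\sigma$, the matrix $\xi=(\sigma'-(1-p)\sigma)/2$ has independent centered entries in $[-1,1]$. Applying (c) conditionally on $\sigma$, and then (a),

$$\frac{pA}2=\mathbb Ew_\xi(I\cap I')\le\mathbb EN(I)+\mathbb Ec(I')\le\frac{2P}\mu.$$

Thus $A\le P/L$. Substituting this and $W=\phi(\mu)+P$ into (8), we obtain

$$P\ge\frac{L-1}2\,\phi(\mu).\tag{9}$$

Now take $\mu_j=4L(L+j)$ for $0\le j\le L$. Let $P_j$ be the value of $P$ at $\mu_j$. Using the maximizer for $\mu_j$ as a candidate for $\mu_{j-1}$, and then (9),

$$\phi(\mu_{j-1})\ge\phi(\mu_j)+\frac{P_j}{L+j}\ge\Big(1+\frac{L-1}{4L}\Big)\phi(\mu_j)\ge\frac98\,\phi(\mu_j).$$

Since $\mu_L=\lambda$, we have $\phi(\lambda)\le D(8/9)^L\le1/D$. Markov's inequality and $N\le H$ finish the proof. □

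### 3.1 Computing the Scores via Certificates

To apply Lemma 3, we must certify the event in Lemma 5 efficiently. We will do so at the cost of one more logarithm.

Draw polynomially many independent sign matrices, and let $\Sigma$ be the multiset consisting of them and their negatives. Define $\widetilde\rho$ as $\rho$ with the expectation replaced by the average over $\Sigma$, and let $\widetilde H=c+\widetilde\rho$. By Hoeffding's inequality and a union bound over the $2^{|\Omega|}$ sets, we may ensure that, with probability at least $1-1/n$,

$$|\widetilde H(I)-H(I)|\le\frac1{\lambda(r+1)}\qquad\text{for all }I.\tag{10}$$

For $x\in[0,1]^\Omega$, let $X_u=\{e:x_e\ge u\}$. Any vector $\ell$ satisfies $\ell^{\mathsf T}x=\int_0^1\ell(X_u)\,du$.

**Lemma 6.** *Given a rational $x\in[0,1]^\Omega$, one can compute in polynomial time a vector $\ell$ such that*

$$\ell(I)\le(r+1)\widetilde H(I)\ \text{ for all }I,\qquad\ell^{\mathsf T}x\ge\int_0^1\widetilde H(X_u)\,du-\frac1\lambda.$$

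*The bit length of $\ell$ has a polynomial bound independent of $x$.*

*Proof of Lemma 6.* Order $\Omega$ by decreasing $x_e$, and let $Q_e$ be the set of elements preceding $e$. For a matrix $\sigma$ and a set $J$, define

$$\ell_{\sigma,J}(e)=\begin{cases}w_\sigma(e)&\text{if }e\in J,\\ c(J\cup Q_e\cup\{e\})-c(J\cup Q_e)&\text{if }e\notin J.\end{cases}$$

By submodularity, replacing $Q_e$ with $Q_e\cap I$ can only increase the second expression. The resulting sum over $I\setminus J$ telescopes. Therefore

$$\ell_{\sigma,J}(I)\le G_\sigma(I,J),\quad\text{with equality when }I=X_u.\tag{11}$$

By (7), for any choice of sets $J_\sigma$, the average of $\ell_{\sigma,J_\sigma}(I)$ over $\Sigma$ is at most $\widetilde H(I)$. We take $\ell=\ell^0+\dots+\ell^r$, where each term is such an average. This proves the first inequality and the bound on bit length.

For $\ell^0$, choose $J_\sigma=\emptyset$. Then $(\ell^0)^{\mathsf T}x=\int_0^1c(X_u)\,du$.

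For $\ell^j$ with $j\ge1$, put $\theta=2^{-j}$. Let $J_\sigma$ maximize $w_\sigma(J)-c(J)$ over $J\subseteq X_\theta$. This is submodular minimization, which takes polynomial time [12]. If $u\le\theta$, then $J_\sigma\subseteq X_u$, and so

$$G_\sigma(X_u,J_\sigma)\ge w_\sigma(J_\sigma)-c(J_\sigma).$$

If $u>\theta$, then $J_\sigma\cup X_u$ was a candidate in the maximization. This gives

$$c(J_\sigma\cup X_u)-c(J_\sigma)\ge w_\sigma(X_u\setminus J_\sigma),$$

that is, $G_\sigma(X_u,J_\sigma)\ge w_\sigma(X_u)$. The last quantity averages to zero because $\Sigma$ is symmetric. Integrating over $u$ and using (11),

$$(\ell^j)^{\mathsf T}x\ge\theta\,\widetilde\rho(X_\theta)\ge\int_\theta^{2\theta}\widetilde\rho(X_u)\,du.$$

These intervals cover $[2^{-r},1]$. The remaining integral is at most $2^{-r}D\le1/\lambda$. □

The certificate follows the round-or-cut use of the ellipsoid method [5].

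**Lemma 7.** *Given $\Sigma$, there is a deterministic polynomial-time test on sign matrices $\sigma$ with two properties.*

1. *If $w_\sigma(I)\le\lambda\widetilde H(I)+2$ for all $I$, the test accepts.*
2. *If the test accepts, then $w_\sigma(I)\le\lambda(r+1)\widetilde H(I)+4$ for all $I$.*

*Proof of Lemma 7.* Choose $\eta\in(0,1)$, of polynomial bit length, such that $\eta\|w_\sigma-\lambda\ell\|_1\le1/2$ for every possible output $\ell$ of Lemma 6.

Run the ellipsoid method [12] from a ball containing the cube $[0,1]^\Omega$. A center outside the cube is cut off by a facet. At a center $x$ inside the cube, compute $\ell$ and reject if $(w_\sigma-\lambda\ell)^{\mathsf T}x>3$. Otherwise retain the half-space

$$\{x':(w_\sigma-\lambda\ell)^{\mathsf T}x'\ge7/2\},$$

which excludes $x$. Accept if this half-space is empty or the volume of the ellipsoid falls below $\eta^{|\Omega|}$. The test stops after polynomially many steps.

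Under the hypothesis of part 1, integration over the level sets gives

$$w_\sigma^{\mathsf T}x\le\lambda\int_0^1\widetilde H(X_u)\,du+2\le\lambda\ell^{\mathsf T}x+3,$$

so the test never rejects.

Suppose instead that some $I$ violates the conclusion of part 2. Then $(w_\sigma-\lambda\ell)^{\mathsf T}\mathbf 1_I>4$ for every output $\ell$. The subcube of side $\eta$ at the corner $\mathbf 1_I$ survives every cut, so the test cannot accept. □

### 3.2 The Algorithm

Define

$$U(\sigma)=2\sum_{t=1}^n\sigma_{t,g_t}+\begin{cases}16&\text{if the test accepts }\sigma,\\4n&\text{otherwise.}\end{cases}\tag{12}$$

**Algorithm 1: Prediction with Local Complexity**

*Input:* the default $g$ and an oracle for $c$.

1. Draw $\Sigma$, which fixes the function $U$ in (12).
2. For $t=1,\dots,n$:
   - Estimate the scores (4) by sampling.
   - Predict from the distribution $q$ of Section 2, and observe $y_t$.
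   - Form $\nabla_t$ by (2), and draw $z_t$ by (5).

**Theorem 8.** *Algorithm 1 runs in polynomial time. With $\Lambda=4\lambda(r+1)=O(\log^3(nk))$, it satisfies*

$$\mathrm{Reg}(f)\le\Lambda\big(c(I_f)+\rho(I_f)\big)+24\qquad\text{for all }f.\tag{13}$$

*If $h$ is nondecreasing and $B(f)=c(I_f)+h(I_f)$ is achievable, then $\mathrm{Reg}(f)\le\Lambda B(f)+24$ for all $f$.*

*Proof of Theorem 8.* We have

$$2\sum_t\sigma_{t,f_t}=2\sum_t\sigma_{t,g_t}+4w_\sigma(I_f),\qquad w_\sigma(I_f)\le n.$$

Part 2 of Lemma 7 therefore gives (3) for the bound $f\mapsto\Lambda\widetilde H(I_f)$.

Suppose (10) holds. By Lemma 5 and part 1 of Lemma 7, the test accepts with probability at least $1-1/D$. Hence $\mathbb EU\le16+4n/D\le18$, and Lemma 3 bounds the regret by

$$\Lambda\widetilde H(I_f)+19\le\Lambda H(I_f)+23.$$

Failure of (10) adds at most $1$, since regret never exceeds $n$. This proves (13).

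For the second claim, assume $h(I_f)<\infty$. Every $J\subseteq I_f$ satisfies $B(f^J)\le c(J)+h(I_f)$. By (6) and Lemma 4, $\rho(I_f)\le h(I_f)$. □

## 4 Budgets and Constraint Satisfaction

### 4.1 Budgets

The benchmarks of [17, 19] place a budget on the cost. For $\kappa>0$ and a nonempty hereditary family $\mathcal H$, let

$$F_\kappa=\{f:c(I_f)\le\kappa,\ I_f\in\mathcal H\},\qquad\overline V(\kappa)=\sup_{s\ge1}\frac{V(F_{s\kappa})}s.$$

The quantity $\overline V(\kappa)$ equals $V(F_\kappa)$ when the minimax regret grows at most linearly with the budget beyond $\kappa$. The next theorem attains $\overline V$ up to logarithms, and shows that in general it cannot be replaced by $V$.

**Theorem 9.**

1. *Given $g$, $c$, $\kappa$ and a number $R\ge\max\{1,\overline V(\kappa)\}$, but not $\mathcal H$, a polynomial-time predictor has regret $O(\log^{7/2}(nk))\,R$ on $F_\kappa$.*
2. *Fix $\delta\in(0,1/4)$. There is a family of binary instances, with no latent nodes or hereditary constraints, on which $\overline V(\kappa)=O(n^{1-\delta})$ and $V(F_{s\kappa})=O(\sqrt n)$ for some $s=\Theta(n^\delta)$. Every predictor making polynomially many oracle queries has regret $\Omega(n^{1-\delta})$ on $F_\kappa$ for some member of the family.*

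*Proof of Theorem 9.* For part 1, put $T=\lceil1+12\sqrt{\ln n}\rceil$ and run Algorithm 1 with the cost $c'=(2TR/\kappa)c$. Fix $f\in F_\kappa$, and let

$$Z_s=\max\{\varepsilon(J):J\subseteq I_f,\ c(J)\le s\kappa\}\ge0.$$

Each such $J$ has $f^J\in F_{s\kappa}$, so Lemma 4 gives $\mathbb EZ_s\le V(F_{s\kappa})\le sR$. Let $\nu$ be the largest number of observed nodes in such a set. Khintchine's inequality gives $\sqrt{\nu/8}\le\mathbb EZ_s$, so $\nu\le8s^2R^2$. Concentration for convex Lipschitz functions [4, Theorem 6.10] states that

$$\mathbb P(Z_s>\mathbb EZ_s+u)\le e^{-u^2/(8\nu)}.$$

Hence $\mathbb P(Z_s>TsR)\le n^{-2}$.

A set with $c(J)\le\kappa$ has $\varepsilon(J)-c'(J)\le Z_1$. For $s=2,4,8,\dots$, a set with $s\kappa/2<c(J)\le s\kappa$ has $\varepsilon(J)-c'(J)\le Z_s-TsR$. This is at most $n$, and can be positive only if $s<n$. By (6), the local complexity of $I_f$ for $c'$ is at most $R+1$. Since $c'(I_f)\le2TR$, part 1 follows from (13).

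For part 2, we hide a set in a matroid, in the manner of [21]. Take $g=0$ and identify $\Omega$ with $[n]$. Put $\beta=\lceil\sqrt n\rceil$, $\alpha=\lceil n^{1/2-\delta}\rceil$ and $\kappa=2\alpha$. For $A\subseteq[n]$ with $|A|,|A^c|\ge2\beta$, define the matroid rank functions

$$\mathrm{rk}_A(X)=\min\{2\beta,\ \min(|X\cap A|,\beta+\alpha)+\min(|X\setminus A|,\beta+\alpha)\},$$

$$\mathrm{rk}_0(X)=\min\{2\beta,|X|\}.$$

Let $c_A(X)=\mathrm{rk}_A(X)+\mathrm{rk}_A(X^c)-2\beta$, and define $c_0$ likewise. Both are nonnegative submodular functions vanishing on $\emptyset$. Moreover, $c_A(A)=\kappa$, and

$$c_A(X)\ge\min\{|A\cap X|,|A\setminus X|,\beta\}+\min\{|A^c\cap X|,|A^c\setminus X|,\beta\}.$$

If $s\kappa<\beta$, every member of $F_{s\kappa}$ is thus within Hamming distance $s\kappa$ of $\emptyset$, $A$, $A^c$ or $[n]$. The finite-experts bound $V(F)\le\sqrt{(n/2)\ln|F|}$ from [6], applied to these four sets, gives $V(F_{s\kappa})\le s\kappa+\sqrt n$. For larger $s$, we have $V(F_{s\kappa})/s\le n\kappa/\beta$. This proves the claims about $V$ and $\overline V$.

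Now draw $A$ uniformly. The size condition fails with exponentially small probability. Let each $y_t$ independently equal $\mathbf 1_A(t)$ with probability $1/2+\gamma$, where $\gamma=\alpha/(4\beta)$. Given $\mathbf y$, the elements belong to $A$ independently, with probabilities within $\gamma$ of $1/2$.

The two ranks differ on $X$ only if one of $|X\cap A|$ and $|X\setminus A|$ exceeds $\beta+\alpha$ while the other is below $\beta-\alpha$. For fixed $X$ and $\mathbf y$, this has probability at most $2e^{-\alpha^2/(4\beta)}$. To see this, apply Hoeffding's inequality to $X$ if $|X|\le2\beta$, and otherwise to a fixed subset of size $2\beta$.

When the predictor runs with oracle $c_0$, its queries depend only on $\mathbf y$ and its coins. By a union bound, the runs with $c_0$ and $c_A$ coincide except with probability $o(1/n)$. The first run makes $n/2$ mistakes in expectation, because $\mathbf y$ is uniform. The comparator $\mathbf 1_A$ makes $n/2-\gamma n$. The average regret is therefore at least $\gamma n-o(1)$. □

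### 4.2 Weighted Constraints

Following [17], let $\mathrm{cost}(f)$ be the total weight of the constraints violated by $f$. Infinite weights are allowed. We consider three types of instance.

- **2-CNF:** Boolean clauses of at most two literals. These include binary signed graphs.
- **IHS (implicative hitting set):** unit clauses, implications, and clauses of bounded width whose literals are all negative. The version with $0$ and $1$ exchanged is also allowed.
- **Bijections:** constraints $f_v=\pi_{uv}(f_u)$ for permutations $\pi_{uv}$ of $[k]$. These include multiclass graph cuts.

Such costs need not be submodular, but an approximate minimizer supplies a suitable default.

**Theorem 10.** *For each of these types there is a polynomial-time predictor with the following property. If $C\ge0$ and the bound $\mathrm{cost}(f)+C$ is achievable, then*

$$\mathrm{Reg}(f)\le O(\log^3(nk))\big(C+\mathrm{cost}(f)\log m\big)+O(1)\qquad\text{for all }f.$$

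*The constants depend only on the clause width.*

*Proof of Theorem 10.* Cap all weights at $n$. This preserves achievability, since regret never exceeds $n$. Compute $g$ with $\mathrm{cost}(g)\le O(\log m)\min_f\mathrm{cost}(f)$. The minimum violated weight can be approximated within $O(\sqrt{\log m})$ for 2-CNF [1], within a constant for IHS [15], and within $O(\log m)$ for bijections [13]. Repetition reduces any failure probability to $1/n$.

In each case we construct a cut function $c$ with $c(I_f)\le2\,\mathrm{cost}(f)$ and $\rho(I_f)\le2(C+\Delta)$, where $\Delta=\mathrm{cost}(f)+\mathrm{cost}(g)$. The theorem then follows from (13).

*2-CNF.* Identify $\Omega$ with the nodes. In terms of the set $J$ of flipped nodes, a clause satisfied by $g$ is either an implication $u\in J\Rightarrow v\in J$, or a ban on a singleton or a pair. Let $c(J)$ be the weight of the violated implications, which is a directed cut. A ban violated by $J\subseteq I_f$ is also violated by $I_f$. Thus

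$$\mathrm{cost}(f^J)\le c(J)+\Delta.\tag{14}$$

By (6) and Lemma 4, $\rho(I_f)\le C+\Delta$.

*Bijections.* For each constraint satisfied by $g$ and each $a\ne g_u$, join $(u,a)$ to $(v,\pi_{uv}(a))$ by an edge carrying the weight of the constraint. Let $c$ be the cut function. A labeling cuts one or two of these edges if it violates the constraint, and none otherwise. So (14) holds again.

*IHS.* By symmetry, assume the long clauses are negative. Let $c(J)$ be the weight of the implications violated by $f^J$ whose endpoints have the same value under $g$. This is a directed cut, and it is additive over $\{g=0\}$ and $\{g=1\}$. Write $I_f=I_0\cup I_1$ accordingly, so that $\rho(I_f)=\rho(I_0)+\rho(I_1)$.

For $J\subseteq I_1$, put $f'=f^J$. For $J\subseteq I_0$, put $f'=f^{J\cup I_1}$. Then $f\wedge g\le f'\le d$, where $d=g$ in the first case and $d=f$ in the second. Any negative clause or positive unit clause violated by $f'$ is therefore violated by $f$ or $g$.

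Suppose $f'$ violates an implication that both $f$ and $g$ satisfy. Then $d$ equals $1$ at both endpoints, and the other of $f,g$ equals $0$ at both. So this implication is counted by $c(J)$, and $\mathrm{cost}(f')\le c(J)+\Delta$. Since $\mathbb E\varepsilon(I_1)=0$, the comparison principle and Lemma 4 give $\rho(I_0),\rho(I_1)\le C+\Delta$. □

### 4.3 The Price of Efficiency

For hard Boolean constraints, Theorem 10 covers every language on which near-optimal prediction is possible, subject to two assumptions. Both concern randomized algorithms with distinguishing advantage $1-o(1)$.

- **Planted clique.** No polynomial-time algorithm distinguishes $G(M,1/2)$ from the same graph with a random planted clique of size $\lceil M^{1/4}\rceil$.
- **Subexponential noisy parity.** No $2^{O(\sqrt d)}$-time algorithm distinguishes uniform samples from samples $(a,\langle a,s\rangle\oplus e)$. Here $s\in\mathbb F_2^d$ is a uniform secret, and each sample has a fresh uniform $a$ and a fresh $e\sim\mathrm{Bernoulli}(1/10)$.

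Let $\Gamma$ be a finite set of Boolean relations containing equality and both constants. We say that $\Gamma$ has *price* $p(n)$ if some predictor, polynomial-time in the instance size, has regret at most $p(n)(V(F)+1)$ on the solution set $F$ of every satisfiable instance over $\Gamma$. The instance has $n$ observed nodes and any number of latent nodes.

**Theorem 11.** *The price of $\Gamma$ is given by the first row below whose constraints express every relation of $\Gamma$ as a conjunction. The attainable bounds are unconditional. The lower bound in row 2 assumes planted clique, and those in rows 3 and 4 assume subexponential noisy parity.*

| | Constraints | Attainable | Not attainable |
|---|---|---|---|
| 1 | Units and implications; or units, equalities and disequalities | $1$ | |
| 2 | 2-CNF; or IHS | $O(\log^3n)$ | $o(\sqrt{\log n})$ |
| 3 | Horn; or dual Horn; or linear equations over $\mathbb F_2$ | $O(\sqrt n)$ | $O(n^{1/2-\delta})$, for any $\delta>0$ |
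| 4 | Arbitrary | $n$ | $o(n)$ |

The proof is in the Appendix. The instances used for row 2 are intersections of equalities with a hereditary family. So, under planted clique, the factor in Theorem 1 must be $\Omega(\sqrt{\log n})$ for infinitely many $n$, even if $h$ is given explicitly.

## 5 Summary and Future Directions

One efficient predictor attains, up to logarithms, every achievable regret bound formed from a given submodular cost and an unknown nondecreasing function. The predictor certifies inequalities for individual comparators and never bounds the complexity of the whole benchmark. The data-dependent surrogate loss turns these certificates into predictions.

Three questions remain. The best factor lies between $\sqrt{\log n}$ and $\log^3n$, under planted clique. The lower bound for budgets uses the oracle model, so explicit directed graphs might admit regret close to $V(F_{O(\kappa)})$. Finally, our running time is a large polynomial, and we do not know whether the linear time per round of [19] is compatible with these guarantees.

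## A Proof of the Classification

*Proof of Theorem 11.* Say that $\Gamma$ *defines* a relation if that relation is a projection of the solution set of an instance over $\Gamma$. A fixed definable relation can be used as a constraint by adding latent nodes. Post's classification [10, 2] gives the following facts for finite $\Gamma$ containing equality and the constants.

- In row 2, $\Gamma$ defines $\neg u\vee\neg v$ or $u\vee v$.
- In row 3, it defines one of $z=u\wedge v$, $z=u\vee v$ and $z=u\oplus v$.
- In row 4, it defines every Boolean relation.

By exchanging $0$ and $1$, we may omit the cases $u\vee v$ and $z=u\vee v$. Reductions from planted clique and noisy parity to learning problems have precedents in [3] and [14].

**Upper bounds.** In row 1, linear functions can be optimized over $F$ by a minimum cut, or separately on each connected component. The algorithm of [7] then attains $V(F)$. Row 2 follows from Theorem 10 with infinite weights and $C=V(F)$.

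In row 3, find a solution $g$ in polynomial time [20] and predict it. If a solution $f$ differs from $g$ at $\nu$ observed nodes, then (1) and Khintchine's inequality give $V(F)\ge\sqrt{\nu/8}$. Hence $\mathrm{Reg}(f)\le\nu\le\sqrt{8n}\,V(F)$. Row 4 is trivial.

For the lower bounds, we stop the predictor at its time limit on any input. Its expected number of mistakes on a given instance and sequence can be estimated to within $1$, with high probability, by polynomially many runs.

**Row 2.** Given a graph on $M$ vertices, put $s=\lceil M^{1/4}\rceil$ and $b=\lceil\log_2M\rceil$. Create $2^{b+1}M$ blocks, each consisting of $b$ observed nodes tied by equalities. Then $b=\Theta(\log n)$.

Draw $\mathbf y$ uniformly. With high probability, at least $M$ blocks are labeled entirely by ones. In that event, place the input graph on the first $M$ of them. Decide all other pairs of blocks by fair coins. For each non-edge, forbid both blocks from taking the value $1$. The solutions are exactly the cliques.

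Let $Y$ be the number of mistakes of the zero labeling minus the expected number of mistakes of the predictor. Suppose the price is $o(\sqrt{\log n})$.

If the input is $G(M,1/2)$, the graph of blocks is uniform and independent of $\mathbf y$, so $\mathbb EY=0$. Except with probability $n^{-\omega(1)}$, its cliques have size $O(\log n)$. In that case $V(F)=O(\log^2n)$, and the regret bound against the zero labeling gives $Y\ge-O(\log^3n)$. Since $Y\ge-n$ always,

$$\mathbb E[Y]_+=\mathbb E[-Y]_+=O(\log^3n).$$

By Markov's inequality, $Y<sb/4$ with high probability.

If the input has a planted clique, then with high probability every clique has $O(\log n)$ blocks outside the planted set. By (1), $V(F)\le s\sqrt b+O(\log^2n)$. The planted solution saves $sb$ mistakes over the zero labeling, so $Y\ge sb-o(sb)$. Estimating $Y$ distinguishes the two cases.

**Rows 3 and 4.** From samples $(a_t,b_t)$, we construct an instance and a sequence in time $2^{O(\sqrt d)}$. For uniform samples, the sequence will be uniform and independent of the instance. By Azuma's inequality, the predictor's expected number of mistakes is then within $n^{0.6}$ of $n/2$ with high probability. It suffices to show that it is smaller by $\omega(n^{0.6})$ for noisy parity samples. Put $l=\lceil\sqrt d\rceil$.

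*Parity constraints.* Take $n=2^l$ and $d$ free latent bits $u$. Constrain node $t$ to equal $\langle a_t,u\rangle$, and set $y_t=b_t$. There are at most $2^d$ observed labelings, so $V(F)\le\sqrt{nd}=O(\sqrt n\log n)$. With high probability, the secret makes at most $n/5$ mistakes. A price of $O(n^{1/2-\delta})$ would give at most $n/5+o(n)$ mistakes.

*Conjunction constraints.* Fix an integer $K>\max\{4,2/\delta\}$ and take $n=2^{Kl}$. Split the $d$ coordinates into $l$ groups of size at most $l$. Create a free latent bit $u_{j,a,\theta}$ for each group $j$, each vector $a$ on that group, and each bit $\theta$.

For sample $t$, draw uniform bits $\theta_{t1},\dots,\theta_{tl}$. Writing $a_t^j$ for the restriction of $a_t$ to group $j$, impose the constraint and set the label

$$f_t=\bigwedge_{j=1}^lu_{j,a_t^j,\theta_{tj}},\qquad y_t=\mathbf 1\{\theta_{t1}\oplus\dots\oplus\theta_{tl}=b_t\}.$$

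The observed labeling is determined by at most $l2^{l+1}$ bits, so

$$V(F)=O\big(n^{1/2+1/(2K)}\sqrt{\log n}\big).$$

For a secret $s$, consider the solution $u_{j,a,\theta}=\mathbf 1\{\langle a,s^j\rangle=\theta\}$. It has $f_t=1$ with probability $2^{-l}$, and in that event $y_t=1$ with probability $0.9$. Each $y_t$ is uniform, so this solution errs with probability $1/2-0.8\cdot2^{-l}$, independently across rounds. With high probability, it makes at most $n/2-0.7n^{1-1/K}$ mistakes. A price of $O(n^{1/2-\delta})$ gives regret $o(n^{1-1/K})$, which distinguishes the two cases.

*Arbitrary constraints.* Encode a circuit requiring the latent vector $u\in\mathbb F_2^d$ to agree with at least three quarters of $d^2$ initial samples. For noisy parity samples, Hoeffding's inequality and a union bound show that the secret is the only such vector, with high probability.

Take $n=d$ fresh samples, constrain node $t$ to equal $\langle a_t,u\rangle$, and set $y_t=b_t$. There is a single observed labeling, so $V(F)=0$. With high probability, this labeling makes at most $n/5$ mistakes. A price of $o(n)$ would again give at most $n/5+o(n)$ mistakes, contradicting the assumption. □
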